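# Reinforcement Learning with Hierarchies of Machines: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof of the theorem of Parr and Russell that HAMQ-learning converges to the best policy permitted by a hierarchy of machines. The upper limit of the Q-tables satisfies one Bellman inequality, and the lower limit satisfies the opposite one. This places the upper limit below the optimal values and the lower limit above them, so all three coincide. The argument needs no contraction estimate, no induction over shrinking error bounds and no imported theorem on stochastic approximation. It covers machines that make several choices between primitive actions, for which the Bellman operator need not contract in the maximum norm. Beyond basic probability, it uses only the martingale convergence theorem.

## 1 Introduction

A designer often knows the outline of good behavior without knowing its details. The *hierarchical abstract machines* (HAMs) of Parr and Russell [7] express such an outline as a program with some choices left open. Their main theorem (Theorem 2 of [7]) says that *HAMQ-learning*, a form of Q-learning carried out only at the open choices, finds the best way to make them.

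The proof sketched in [7] builds a product process, reduces it to a semi-Markov process, and invokes the convergence theorem of Jaakkola, Jordan and Singh [5]. Most of the work lies in that theorem and in its hypothesis of contraction in a weighted maximum norm. Discounting alone does not supply the contraction, because a choice can lead straight to another choice with no discount in between. This paper shows that the contraction, and the machinery that uses it, can be dropped.

After fixing notation for decision processes and machines, we establish the following. **1)** A table that satisfies a Bellman inequality lies on the corresponding side of the optimal values. **2)** Consequently, a process whose states are the choice points determines the best policy consistent with the HAM (Theorem 1 of [7]). **3)** The limit points of a running average lie between the lower and upper limits of the conditional means of its inputs. **4)** HAMQ-learning converges with probability 1, by applying the first result to the inequalities supplied by the third. We end with a comparison to earlier proofs.

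## 2 Markov decision processes

Let $M$ be a Markov decision process (MDP) with finitely many states and actions, reward function $R$, and discount factor $0\le\beta<1$. The *return* of a run is its total discounted reward. Fix any constant

$$K\ \ge\ \frac{\max|R|}{1-\beta}.$$

By summing a geometric series, the discounted reward from $\tau$ consecutive actions is at most $K(1-\beta^\tau)$ in absolute value. Here $\beta^0=1$ and $\beta^\infty=0$.

## 3 Hierarchical abstract machines

A HAM $H$ is a finite collection of finite-state machines. A machine state may perform an action in $M$, call another machine, return to the caller, or offer a choice among successor states. All transitions other than choices follow fixed probabilities determined by the machine and environment states. As in [7], the call graph is a tree, so the current machine state determines the call stack.

A *choice point* is a pair $c=[s,m]$ in which $s$ is an environment state and $m$ is a choice state. Let $C$ be the set of choice points, or just the reachable ones. Let $X$ be the finite set of pairs $x=(c,a)$, where $a$ is a choice available at $c\in C$.

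Call the part of a run between a choice and the next choice point a *segment*. Its *outcome* is $(r,b,c')$, where $r$ is the reward discounted from the start of the segment, $b=\beta^\tau$ if the segment contains $\tau$ actions, and $c'$ is the choice point reached. If no further choice point is reached, let $r$ be all the remaining discounted reward and set $b=0$. In that case we formally resume the run at some fixed $c'$, and everything that follows has weight zero.

The transitions within a segment depend only on the current machine and environment states. Hence, given the history up to and including a choice $x$, the outcome has a law $P_x$ that depends only on $x$. By Section 2, $|r|\le K(1-b)$, and therefore

$$|r+bv|\le K\qquad\text{whenever } |v|\le K. \tag{1}$$

A *HAM-consistent policy*, or simply a *policy*, is any rule for making the choices. It may be randomized and may depend on the history. Write $x_k$ for the successive choices, $(r_k,b_k,c'_k)$ for their outcomes, and $B_n=b_0\cdots b_{n-1}$, with $B_0=1$. Grouping rewards by segment shows that the return in $M$ is

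$$G=\sum_{k\ge0}B_kr_k, \tag{2}$$

and that the partial sums are bounded by $K$ in absolute value. Let $Q^\pi(x)$ be the expected return when $x_0=x$ and the later choices follow $\pi$. Put $Q^*(x)=\sup_\pi Q^\pi(x)$.

We take it as part of the definition that $H$ cannot *stall*: from every choice point and under every policy, the probability of making infinitely many choices but only finitely many actions is zero. This convention is tacit in [7]. Section 5 shows that the theorem is false without it and that it excludes no case covered by the original argument. Under the convention, almost every run has either a segment with $b=0$ or infinitely many actions, so

$$B_n\to0\quad\text{with probability 1, under every policy.} \tag{3}$$

Segments with no actions are allowed. So are action-free cycles that are left with probability 1.

## 4 Defining and solving the reduced process

Define $reduce(H\circ M)$ to be the decision process with states $C$, the available choices as actions, outcome laws $P_x$, and return (2).

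A *table* is a function $q:X\to\mathbb R$. Inequalities, suprema and limits of tables are taken entry by entry, and $\|q\|=\max_x|q(x)|$. Set

$$V_q(c)=\max_a q(c,a),\qquad (Fq)(x)=E_x\big[r+b\,V_q(c')\big],$$

where $E_x$ is expectation under $P_x$. Since $0\le b\le1$, the operator $F$ is monotone and continuous. A policy is *greedy* for $q$ if its choices always attain the maximum in $V_q$.

**Lemma 1** If $q\ge Fq$, then $q\ge Q^*$. If $q\le Fq$, then $q\le Q^\pi\le Q^*$ for every policy $\pi$ that is greedy for $q$.

**Proof** Start with $x_0=x$, follow a policy $\pi$, and put

$$G_n=\sum_{k<n}B_kr_k+B_n\,q(x_n).$$

Then $G_0=q(x)$ and $|G_n|\le K+\|q\|$. By (3) and bounded convergence, $EG_n\to Q^\pi(x)$. Moreover,

$$G_{n+1}-G_n=B_n\big[r_n+b_n\,q(x_{n+1})-q(x_n)\big],$$

and $q(x_{n+1})\le V_q(c'_n)$, with equality if $\pi$ is greedy. Conditioning on the history through $x_n$ gives

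$$EG_{n+1}-EG_n\ \le\ E\big[B_n\,(Fq-q)(x_n)\big],$$

again with equality if $\pi$ is greedy. If $q\ge Fq$, then $EG_n$ is nonincreasing, so $q(x)\ge Q^\pi(x)$ for every $\pi$. If $q\le Fq$ and $\pi$ is greedy, then $EG_n$ is nondecreasing, so $q(x)\le Q^\pi(x)$. $\square$

**Theorem 1** The table $Q^*$ is the unique fixed point of $F$, and every policy greedy for $Q^*$ is optimal in $M$ among HAM-consistent policies. The process $reduce(H\circ M)$ has an optimal policy, and each of its optimal policies is optimal in this same sense.

**Proof** By (1), $F$ maps $[-K,K]^X$ into itself. Its iterates from the constant table $-K$ therefore increase to a limit, which is a fixed point by continuity. For any fixed point $q$ and any $\pi$ greedy for it, Lemma 1 gives

$$Q^*\le q\le Q^\pi\le Q^*.$$

Thus $q=Q^*$, and $\pi$ earns $V_{Q^*}(c)$ from each choice point $c$. No policy earns more, as conditioning on its first choice shows. The run before the first choice point does not depend on the policy, so $\pi$ is optimal from the initial state too.

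Finally, every policy of the reduced process is a HAM-consistent policy with the same return, by (2). These include a stationary greedy policy for $Q^*$, so the two optimal values agree and are attained. $\square$

## 5 Convergence of learning with HAMs

HAMQ-learning starts from an arbitrary table $Q_0$. At stage $k$ the agent makes a choice $x_k$, fixes a step size $\alpha_k\in[0,1]$,¹ and then observes the outcome $(r_k,b_k,c'_k)$. It changes one entry:

$$Q_{k+1}(x_k)=(1-\alpha_k)\,Q_k(x_k)+\alpha_k\big[r_k+b_kV_{Q_k}(c'_k)\big]. \tag{4}$$

This is the update of [7], where $r_k$ and $b_k$ are accumulated in the variables $r_c$ and $\beta_c$. The next choice is normally made at $c'_k$, but restarts are permitted.

Let $\mathcal I_k$ be the $\sigma$-field of the history through the selection of $x_k$ and $\alpha_k$. Given $\mathcal I_k$, the outcome has law $P_{x_k}$. Write $\alpha_k(x)=\alpha_k$ if $x_k=x$, and $\alpha_k(x)=0$ otherwise. The conditions on exploration and step sizes called for in [7] are the usual ones: with probability 1,

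$$\sum_k\alpha_k(x)=\infty\quad\text{and}\quad\sum_k\alpha_k(x)^2<\infty\qquad\text{for every }x\in X. \tag{5}$$

Nothing else is assumed about exploration.

We use the martingale convergence theorem in the following form [13, §12.13]. *Suppose that $d_k$ is square integrable and $\mathcal I_{k+1}$-measurable, with $E[d_k\mid\mathcal I_k]=0$. Then $\sum_kd_k$ converges almost surely on the event $\sum_kE[d_k^2\mid\mathcal I_k]<\infty$.*

**Lemma 2** Let $z_{k+1}=(1-\lambda_k)z_k+\lambda_ky_k$ be a real sequence, where $\lambda_k\in[0,1]$ is $\mathcal I_k$-measurable and $y_k\in[-K,K]$ is $\mathcal I_{k+1}$-measurable. Suppose that $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$ almost surely, and put $\mu_k=E[y_k\mid\mathcal I_k]$. Then, almost surely,

$$\liminf\mu_k\ \le\ \liminf z_k\ \le\ \limsup z_k\ \le\ \limsup\mu_k.$$

**Proof** The terms $d_k=\lambda_k(y_k-\mu_k)$ have conditional mean zero and conditional variance at most $K^2\lambda_k^2$, so their sum converges almost surely. Fix a sample path on which it converges and $\sum\lambda_k=\infty$. The tails $e_k=\sum_{j\ge k}d_j$ tend to zero. Since $e_{k+1}=e_k-d_k$, the numbers $u_k=z_k+e_k$ satisfy

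$$u_{k+1}=(1-\lambda_k)u_k+\lambda_k(\mu_k+e_k).$$

Take any $\ell>\limsup\mu_k$. From some index $N$ on, $\mu_k+e_k\le\ell$, and so $u_{k+1}-\ell\le(1-\lambda_k)(u_k-\ell)$. Hence

$$u_n-\ell\ \le\ (u_N-\ell)\prod_{k=N}^{n-1}(1-\lambda_k).$$

The product tends to zero because $\sum\lambda_k=\infty$. Thus $\limsup z_n=\limsup u_n\le\ell$, which proves the upper bound. Changing signs proves the lower bound. $\square$

**Theorem 2** Let $M$ be a finite MDP and $H$ a HAM, as in Sections 2 and 3, and assume (5). From any initial table, HAMQ-learning satisfies $Q_k\to Q^*$ with probability 1. Almost surely, for all large $k$, every policy greedy for $Q_k$ makes an optimal choice at every choice point and is optimal among HAM-consistent policies.

**Proof** Take $K\ge\|Q_0\|$. By (1), (4) and induction, $\|Q_k\|\le K$ for all $k$. The tables

$$U=\limsup_k Q_k,\qquad L=\liminf_k Q_k$$

are therefore finite.

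Fix $x$. Let $y_k=r_k+b_kV_{Q_k}(c'_k)$ if $x_k=x$, and $y_k=(FQ_k)(x)$ otherwise. Then $|y_k|\le K$ and $E[y_k\mid\mathcal I_k]=(FQ_k)(x)$, so Lemma 2 applies with $z_k=Q_k(x)$ and $\lambda_k=\alpha_k(x)$. Apply it to each of the finitely many $x$. Since $F$ is monotone and continuous, we obtain, almost surely,

$$
\begin{aligned}
U&\ \le\ \limsup_k FQ_k\ \le\ \lim_k F\Big(\sup_{j\ge k}Q_j\Big)\ =\ FU,\\
L&\ \ge\ \liminf_k FQ_k\ \ge\ \lim_k F\Big(\inf_{j\ge k}Q_j\Big)\ =\ FL.
\end{aligned}
\tag{6}
$$

Lemma 1 holds for every table, and so for the realized values of $U$ and $L$. It gives

$$U\le Q^*\le L.$$

Since $L\le U$, we conclude that $Q_k\to Q^*$.

Each of the finitely many strict inequalities $Q^*(c,a)<Q^*(c,a')$ eventually holds for $Q_k$ as well. From then on, a policy greedy for $Q_k$ is greedy for $Q^*$, and it is optimal by Theorem 1. $\square$

The proof is now complete. The following two remarks justify the convention on stalling.

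*The theorem is false without the convention.* Let $M$ have one state and one action, with reward 1. Let $H$ have one choice state, at which *go* performs the action and comes back, while *wait* comes back at once. Start both entries at $J>1/(1-\beta)$. The entry for *wait* stays at $J$. The target for *go* is $1+\beta J<J$, so that entry falls below $J$ and remains there. The learned policy waits forever and earns 0 instead of $1/(1-\beta)$.

*Every HAM that can stall has an initial table from which $Q_k\not\to Q^*$.* Let $h(x)$ be the supremum over policies of the probability, starting from $x$, that $b_k=1$ for all $k$. If $H$ can stall, then for some policy and some $n$ there is positive probability that $b_k=1$ for all $k\ge n$. Conditioning on the history through $x_n$ shows that $\max h>0$. Conditioning on the first segment gives

$$h(x)\le E_x\big[\mathbf 1_{\{b=1\}}V_h(c')\big].$$

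Let $D\subseteq X$ be the set where $h$ is largest. For $x\in D$, this inequality forces, almost surely, that $b=1$ (hence $r=0$) and that $c'$ has a choice in $D$. If all entries start at $J$, the entries in $D$ therefore never fall below $J$. Since $J$ is arbitrary, no table is the limit from every initialization. The theorem of [5] would yield such a table, so it cannot apply to a HAM that stalls.

## 6 Related work

The HAM model, the algorithm and both theorems are due to Parr and Russell [7]. Only the proof is offered as new.

*Contraction proofs* of Q-learning include those of Jaakkola, Jordan and Singh [5], Tsitsiklis [11], and Szepesvári and Littman [10]; see also [2]. Like ours, a complete proof along these lines must control the size of the iterates, average out scalar noise, and identify the fixed point with the optimal values. It must also establish a contraction and carry it through the asynchronous updates, by a rescaling argument or a succession of shrinking bounds. When some transitions are undiscounted, a suitable norm must first be constructed. Chang and Bansal [3] recently followed this route for reachability problems, using weights given by worst-case expected hitting times and an induction on error bounds. In our proof, the two lines of (6) replace all of these additional steps.

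*Monotonicity* was already used by Tsitsiklis [11], whose work is the closest to ours. Besides his contraction theorem, he proves convergence of bounded iterates for a class of monotone maps with a unique fixed point. That proof constructs upper and lower sequences of vectors, shows that they converge to the fixed point, and shows by induction that the iterates eventually lie between each pair. Working directly with $U$ and $L$ removes both the sequences and the induction. Our Lemma 2 is a variant of his scalar averaging lemma.

*Action replay* is the method of Watkins and Dayan [12], given a detailed elementary treatment by Regehr and Ayoub [9]. It interprets the iterates as the optimal values of an auxiliary infinite MDP and then compares that MDP with the true one. The treatment in [9] assumes a fixed discount below 1 at every update and imports the scalar Robbins–Monro theorem.

Several devices used here are borrowed. Showing that upper and lower limits are a subsolution and a supersolution, and then comparing them, is the method of Barles and Souganidis [1] for monotone approximations of differential equations. We do not know of an earlier proof of HAMQ-learning or Q-learning organized in this way. Lemma 1 is the classical verification argument of dynamic programming (see [8]). Absorbing the tail of the noise series into the iterate is a standard perturbation in stochastic approximation (see [6]). Gosavi [4] bounds ordinary Q-learning iterates by induction, and inequality (1) lets such an induction pass through segments of any length, including zero.

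## 7 Conclusions and future work

The convergence of HAMQ-learning follows from three facts: the tables stay bounded, their upper and lower limits satisfy opposite Bellman inequalities, and those inequalities locate the optimal values. The proof allows history-dependent exploration, random step sizes and consecutive choices with no intervening action.

The argument gives no rate of convergence, and contraction estimates remain useful for that purpose. On the other hand, the passage to the limit in (6) uses only that $F$ is monotone and continuous. It may therefore shorten the analysis of other tabular algorithms for which boundedness and an analogue of Lemma 1 are available.

## Footnotes

¹ Nonnegative step sizes satisfying (5) are enough. For integers $N$ and $J$, run (4) from stage $N$ on the same observations, with steps $\min(\alpha_k,1)$ and with $Q_N$ clipped to $[-J,J]$. The proof of Theorem 2 applies to each of these countably many processes. Since (5) implies $\alpha_k\to0$, almost every sample path of the original process agrees with one of them from its stage $N$ onward.
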